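# The Regret of Rolling Horizon Procedures on Random Decision Trees at Small Interest Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** A rolling horizon procedure solves an $h$ period truncation of an infinite horizon problem, implements the first $k$ decisions, and solves again. We study its regret on a $p$-ary decision tree with independent, identically distributed, bounded and atomless costs, when the discount factor is at least $1-h^{-2}$. With replanning in every period, the expected regret per period is $\frac{3\log h}{2\theta h}+O(1/h)$, where $\theta$ is an explicit constant of the model. Up to $O(1/h)$, this is also the regret of implementing every plan in full. No choice of $k$ improves the leading term, and some choices make it worse. If $h$ is at least $\sqrt h$ away from every multiple of $k$, the leading term is $\frac{3\log h}{2\theta k\lfloor h/k\rfloor}$, which can be nearly twice as large. The proof shows that the implemented strategy consists of pieces of single plans whose mean length is of order $h$.

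**Keywords** Infinite horizon optimization · Rolling horizon · Random decision trees · Branching random walk

## 1 Introduction

A planner facing an unbounded future can forecast only a finite part of it. The usual response is to optimize over the next $h$ periods, act on the beginning of the plan, and optimize again. Planning horizon theory gives conditions under which the resulting decisions are optimal for large $h$ [7]. Error bounds for a given $h$ typically rest on discounting or on ergodicity of the state process [4,10]. How much of each plan should be frozen has been examined largely by simulation [6,18].

Kiatsupaibul, Smith and Zabinsky [13] single out the case in which costs depend on the whole history of decisions, so that the state space is an infinite tree. They give an algorithm for the optimal first decision, intended for use in a rolling horizon framework, and test it on a binary tree with random costs. Their stopping rule relies on the discounted tail being small. At a low interest rate this may require a much longer forecast than the planner has. Ergodicity does not help either, since two strategies that separate never meet again.

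In this paper we determine what a rolling horizon procedure achieves in that situation. We take i.i.d. bounded atomless costs and a discount factor of at least $1-h^{-2}$. Solving a new problem in every period gives regret $\frac{3\log h}{2\theta h}+O(1/h)$ per period. So does solving once every $h$ periods and never revising, although the first planner always sees $h$ periods ahead and the second sometimes sees only one. No replanning interval improves the leading term, and replanning slightly less often than every $h/2$ periods nearly doubles it.

The closest earlier results concern the cheapest path of a fixed length in a random tree. Its first order cost is classical [8], and its logarithmic correction is due to Addario-Berry and Reed [1] and Hu and Shi [11], with the limit law found by Aïdékon [2]. These results settle the case $k=h$, where successive plans use independent data. Search in random trees has been analyzed by Karp and Pearl [12], McDiarmid [16], Aldous [5] and Pemantle [17], with the emphasis on the number of costs inspected. The procedure with $k=1$ is the fixed depth lookahead rule of real-time search [14]. We know of no earlier determination of its regret in this model.

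The difficulty for $k<h$ is that consecutive plans share data, so each subtree entered has been biased by earlier choices. We avoid describing this bias. Section 3 cuts the implemented strategy at the points where it leaves certain plans and bounds the joint law of the pieces. Section 4 shows by a local change of costs that there are few pieces. Section 5 adds up their costs.

## 2 Mathematical Model

Fix $p\ge2$. A strategy is a sequence $s\in\{0,\dots,p-1\}^{\mathbb N}$. Its finite initial segments are the vertices of the $p$-ary tree, and $|w|$ denotes the depth of a vertex $w$. Each vertex other than the root carries the undiscounted cost $c(w)$ of its last decision. We make two assumptions.

1. The costs are independent, and their common law is bounded and has no atoms.
2. The horizon $h\ge2$ and the discount factor $\beta$ satisfy $1-h^{-2}\le\beta\le1$.

For $\beta<1$, the cost per period of a strategy is its normalized discounted cost
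$$J(s)=(1-\beta)\sum_{n\ge1}\beta^{n-1}c(s_1\dots s_n).$$

**Algorithm 1** Rolling horizon procedure with horizon $h$ and replanning interval $k\in\{1,\dots,h\}$

1. Let $t=0$ and let $\xi_0$ be the root.
2. Among the paths of length $h$ descending from $\xi_t$, find one of least discounted cost, breaking ties lexicographically. Call it the *plan* of time $t$, and call its last vertex $u_t$.
3. Let $\xi_{t+1},\dots,\xi_{t+k}$ be its next $k$ vertices. Replace $t$ by $t+k$ and return to step 2.

There are unique constants $\theta>0$ and $c_*$ for which $X(w)=\theta(c(w)-c_*)$ satisfies
$$p\,E e^{-X}=1,\qquad E[Xe^{-X}]=0. \tag{1}$$
Indeed, let $\psi(\theta)=\log(pEe^{-\theta c})$. Under Assumption 1, $\theta\psi'(\theta)-\psi(\theta)$ increases from $-\log p$ to infinity. We take its zero and put $c_*=-\psi(\theta)/\theta$. This is the limiting cost per period of the cheapest long path [8].

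For $\beta<1$, the *regret* is
$$R(h,k)=E\big[J(\xi)-\min_sJ(s)\big].$$
For $\beta=1$, $R(h,k)$ stands for any limit point of $T^{-1}E\sum_{n\le T}c(\xi_n)-c_*$ as $T\to\infty$. Throughout, $C$ and $c_0$ are positive constants that depend only on $p$ and the cost law, and may change from line to line. We write $\omega=\log\log(k+15)\ge1$.

**Theorem 1** *Under Assumptions 1 and 2, for both $k=1$ and $k=h$,*
$$\left|R(h,k)-\frac{3\log h}{2\theta h}\right|\le\frac Ch .$$

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(a) For every $1\le k\le h$,*
$$-\frac{C\omega}{h}\le R(h,k)-\frac{3\log h}{2\theta h}\le\frac{C\log(k+1)}{h}.$$

*(b) If every multiple of $k$ differs from $h$ by at least $\sqrt h$, then*
$$\left|R(h,k)-\frac{3\log h}{2\theta k\lfloor h/k\rfloor}\right|\le\frac{C\omega}{h}.$$

*Example 1* Take the binary tree of [13] with costs uniform on $[0,1]$. Then $\theta\approx5.26$ and $c_*\approx0.185$. For $k=1$ and $k=h$, the leading term of the regret is about $0.285\,(\log h)/h$. Now let $k=\lfloor xh\rfloor$, where $0<x<1$ and $1/x$ is not an integer. As $h\to\infty$, the ratio $R(h,k)/R(h,h)$ tends to $1/(x\lfloor1/x\rfloor)$. This limit is $5/3$ at $x=0.6$, and it approaches $2$ as $x$ decreases to $1/2$.

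## 3 Construction of a Chain of Reference Plans

Choose $B$ with $|X|\le B$, and let $V(w)$ be the sum of $X$ along the path to $w$. Let $M_n(w)$ be the minimum of $V(u)-V(w)$ over the vertices $u$ lying $n$ levels below $w$. At the root we write $M_n$. Put
$$\mu(n)=\tfrac32\log(n+1).$$
By Assumption 2, discounting changes a sum of $h$ consecutive values of $X$ by at most $B/2$. Hence
$$V(u_t)\le V(u)+B\quad\text{for every descendant $u$ of $\xi_t$ at depth $t+h$.} \tag{2}$$

Consider a path $w_0,w_1,\dots$ from the root, and write $S_r=V(w_r)$. Its *side tree* at $r$ consists of $w_r$ and the subtrees of the children of $w_r$ other than $w_{r+1}$. Let $b_r(n)$ be the minimum of $V(u)-S_r$ over the vertices of this side tree lying $n$ levels below $w_r$. In particular $b_r(0)=0$.

We use the standard change of measure along a path [15]. Under $Q$, let $S$ be a random walk with step law $pe^{-x}P(X\in dx)$. Let the side trees be independent of the walk and of each other, with their original law. By (1), the steps have mean zero. For any nonnegative function $F$ of the positions and side trees along a path of length $n$,
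$$E\sum_{|w|=n}F(w)=E_Q\big[e^{S_n}F\big]. \tag{3}$$

**Lemma 1** *Let $M$ be $M_n$, or $b_0(n)$ for a fixed path. For all $n\ge0$ and $z\ge0$,*
$$P(M\le\mu(n)-z)\le C(1+z)e^{-z},\qquad P(M\ge\mu(n)+z)\le C\exp(-e^{c_0z}).$$

*Proof* For $M_n$, the first bound and the tightness of $M_n-\mu(n)$ are in [2, Corollary 3.5 and Theorem 1.1, arXiv numbering]. The hypotheses there follow from (1) and Assumption 1.

Choose $C_0\ge 0$ with $P(M_n>\mu(n)+C_0)\le1/2$ for all $n$. The subtrees at depth $q\le n$ are independent, so
$$P(M_n>\mu(n)+C_0+qB)\le2^{-p^q}.$$
For $q>n$ this probability is zero. This proves the second bound. Both bounds pass to side trees, because $M_n\le b_0(n)\le B+M_{n-1}(w)$ for $n\geq1$ and any side child $w$. □

Let $1\le\ell\le\kappa$. The first $\ell$ steps of a path form a *passage from $x$ to $v$ for depth $\kappa$* if, for some real $a$,
$$|\mu(\kappa)-a-x|\le1,\qquad |S_\ell+\mu(\kappa-\ell)-a-v|\le1,$$
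$$S_r+b_r(\kappa-r)\ge a-B\quad\text{for }0<r<\ell .$$

**Lemma 2** *Under $Q$, such a passage has probability at most $C(1+|x|)(1+|v|)\ell^{-3/2}$.*

*Proof* See the Appendix. □

We now apply this notation to the implemented path $\xi$. Let $t_0=j_0=0$. Given $t_{i-1}$, let $j_i$ be the depth of the last vertex that $\xi$ shares with the plan of time $t_{i-1}$, and put $t_i=k\lfloor j_i/k\rfloor$. The plans of times $t_0,t_1,\dots$ are the *reference plans*. Since the first $k$ decisions of a plan are implemented,
$$j_{i-1}<t_{i-1}+k\le t_i\le j_i\le t_{i-1}+h. \tag{4}$$

*Step $i$* is the part of $\xi$ from depth $j_{i-1}$ to depth $j_i$. Define
$$\ell_i=j_i-j_{i-1},\qquad d_i=t_{i-1}+h-j_i,\qquad\kappa_i=\ell_i+d_i,\qquad\Delta_i=t_i-t_{i-1},$$
$$m_i=\min\{\ell_i,d_i+1\},\qquad\Lambda_i=\mu(\min\{d_i,\Delta_i\}).$$
Thus $d_i$ counts the abandoned decisions of the reference plan. We have $\kappa_1=h$ and $\kappa_{i+1}=d_i+\Delta_i=h-(j_i-t_i)$. We also have $k\le\Delta_i<\ell_i+k$. Therefore
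$$\max\{k,h-k+1\}\le\kappa_i\le h,\qquad\kappa_i>h/2,\qquad\Lambda_i\le\tfrac32\log(m_i+k). \tag{5}$$

The vertex $u_{t_{i-1}}$ lies in the side tree at $j_i$. So $a_i=S_{j_i}+b_{j_i}(d_i)$ satisfies $a_i\le V(u_{t_{i-1}})$, and (2) gives
$$S_r+b_r(t_{i-1}+h-r)\ge a_i-B\quad\text{for }j_{i-1}\le r<j_i. \tag{6}$$
Set
$$x_i=S_{j_{i-1}}+\mu(\kappa_i)-a_i,\qquad v_i=\mu(d_i)-b_{j_i}(d_i),$$
$$y_i=\mu(\kappa_{i+1})-b_{j_i}(\kappa_{i+1}),\qquad e_i=v_i-x_{i+1}.$$
By (6), step $i$ is a passage from $x_i$ to $v_i$ for depth $\kappa_i$. The case $r=j_i$ of (6) for step $i+1$ gives
$$x_{i+1}\ge y_i-B. \tag{7}$$

Fix $T\ge1$, and let $N$ be the first index with $j_N\ge T$. Then $N\le T$ and $j_N<T+h$. Each step satisfies
$$S_{j_i}-S_{j_{i-1}}=v_i-x_i+\mu(\kappa_i)-\mu(d_i).$$
Summing over $i$ yields
$$S_{j_N}=\sum_{i=1}^{N-1}\big[\mu(\kappa_i)-\mu(d_i)+e_i\big]+O(h), \tag{8}$$
where the error is bounded by $Ch$ for every realization.

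The next lemma controls the side tree shared by two consecutive steps.

**Lemma 3** *For a side tree with its original law and integers $d\ge0$, $\Delta\ge1$, put*
$$v=\mu(d)-b(d),\quad y=\mu(d+\Delta)-b(d+\Delta),\quad g=(v-y)^+,\quad\Lambda=\mu(\min\{d,\Delta\}),$$
$$\Phi=(1+|v|)^2(1+g)\exp\big(g+\tfrac14(g-\Lambda)^+\big).$$
*Then $E\Phi\le C(2+\Lambda)^C$ and $\|\Phi\|_2\le Ce^{2\Lambda}$.*

*Proof* Continue optimally for $\Delta$ more levels from the best vertex at level $d$. This shows $b(d+\Delta)\le b(d)+\mu(\Delta)+\zeta$, where $\mu(\Delta)+\zeta$ has the law of $M_\Delta$ if $d\ge1$ and of $b(\Delta)$ if $d=0$. Since $\mu(d)+\mu(\Delta)-\mu(d+\Delta)\le\Lambda$, we get $g\le\Lambda+\zeta^+$. Also $g\le v^++y^-$.

Put $\nu=\max\{\zeta^+,y^-\}$. Then $g\le\min\{v^+,\Lambda\}+\nu$, so
$$\Phi\le(1+\Lambda)(1+|v|)^2\exp\big(\min\{v^+,\Lambda\}+3\nu\big).$$
Lemma 1 gives $P(\nu>z)\le C\exp(-e^{c_0z})$ and bounds all moments of $v$. The estimate for $\|\Phi\|_2$ follows.

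Choose $z$ with $e^{c_0z}=1+4\Lambda$. By the Cauchy–Schwarz inequality, $E[\Phi;\nu>z]\le C$. On $\{\nu\le z\}$ we have $e^{3\nu}\le(1+4\Lambda)^{3/c_0}$. Finally, Lemma 1 gives
$$E\big[(1+|v|)^2e^{\min\{v^+,\Lambda\}}\big]\le C(1+\Lambda)^4 .$$
Together these bound $E\Phi$. □

In Section 4 we will need most of these shared side trees to be typical. Let $0<\delta<1$, and for each $d$ let $\mathcal E_d$ be a set of side trees of probability at most $\delta$. These sets may be empty. Let $\chi_i$ indicate that the side tree at $j_i$ belongs to $\mathcal E_{d_i}$. Define
$$Z_i=\log m_i+e_i^-+(e_i-\Lambda_i)^++\chi_i\big(\tfrac12\log\tfrac1\delta-2\Lambda_i\big)^+,\qquad W=\sum_{i=1}^{N-1}(1+Z_i).$$

**Proposition 1** *We have $EW\le C_1(\omega\,EN+h)$, where $C_1$ depends only on $p$ and the cost law.*

*Proof* Fix $n$ and a possible value $\mathbf j=(j_1,\dots,j_n)$ of the chain with $N=n$. It determines all $t_i,\ell_i,d_i,\kappa_i,m_i,\Lambda_i$. We bound
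$$I(\mathbf j)=E\Big[\exp\Big(\tfrac14\sum_{i<n}Z_i\Big);\ \text{the chain equals }\mathbf j\Big].$$
On this event, $\xi$ is one of the paths of length $j_n+1$ that satisfy (6) for $i\le n$. Sum over all such paths and apply (3) and (8):
$$I(\mathbf j)\le e^{Ch}\,E_Q\Big[\prod_{i<n}\Big(\frac{\kappa_i+1}{d_i+1}\Big)^{3/2}e^{e_i+Z_i/4};\ (6)\text{ holds for }i\le n\Big].$$

Condition on the side trees at $j_1,\dots,j_n$. This fixes the $v_i$, $y_i$ and $\chi_i$. The steps, each with its interior side trees, remain independent. The variable $e_i$ now depends only on step $i+1$.

By Lemma 2, the probability that step $i+1$ satisfies the interior conditions in (6) and has $x_{i+1}\in[z,z+1)$ is at most
$$C(1+|z|)(1+|v_{i+1}|)\ell_{i+1}^{-3/2}.$$
By (7), only values $e_i\le g_i+B$ occur, where $g_i=(v_i-y_i)^+$. Moreover $1+|z|\le C(1+|v_i|)(1+|e_i|)$. Summing over integers $z$, the integral of $\exp(e_i+\frac14e_i^-+\frac14(e_i-\Lambda_i)^+)$ over step $i+1$, restricted to (6), is at most
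$$C(1+|v_{i+1}|)\,\ell_{i+1}^{-3/2}\,(1+|v_i|)(1+g_i)\exp\big(g_i+\tfrac14(g_i-\Lambda_i)^+\big).$$

Multiply these bounds for $i<n$. Inserting $\ell_1^{-3/2}$ and removing $1+|v_n|$ costs only a power of $h$. The side tree at $j_i$ then contributes at most the variable $\Phi_i$ of Lemma 3, times the factor arising from $\chi_i$. By the Cauchy–Schwarz inequality, its expectation is at most
$$E\big[\Phi_i(1+\chi_i\delta^{-1/2}e^{-2\Lambda_i})\big]\le C(2+\Lambda_i)^C\le e^{C\omega}m_i^{1/8},$$
where the last inequality uses (5).

Since $\ell_i+(d_i+1)=\kappa_i+1$, we have $(\kappa_i+1)/(\ell_i(d_i+1))\le2/m_i$. The factor $m_i^{1/4}$ from $Z_i$ is still to be included, and we obtain
$$I(\mathbf j)\le e^{Ch}\prod_{i<n}e^{C\omega}\,m_i^{-3/2+1/4+1/8}.$$

Given $j_1,\dots,j_{i-1}$, each value of $m_i$ arises from at most two values of $j_i$. There are at most $h$ values of $j_n$. As $\sum m^{-9/8}$ converges, the sum of $I(\mathbf j)$ over chains of length $n$ is at most $e^{Ch+C\omega n}$. For a large enough constant $C'$, summing over $n$ gives
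$$E\exp\Big(\tfrac14\sum_{i<N}Z_i-C'\omega N\Big)\le e^{Ch}.$$
Jensen's inequality completes the proof. □

## 4 Counting the Reference Plans

Call step $i$ *long* if $d_i<\ell_i$, and *short* otherwise. A long step has $m_i=d_i+1$ and $\ell_i>h/4$. A short step has $m_i=\ell_i$. The number $L$ of long steps with $i<N$ therefore satisfies
$$L\le4T/h. \tag{9}$$
Proposition 1 alone leaves open that short steps are far more numerous. We exclude this by showing that, after a typical step, a bounded change of costs commits the procedure to one path for $h/4$ periods.

Let $n\le h/3$ and $h'=h-n$. For a vertex $w'$, let $u(w')$ be its descendant $h'$ levels below with the least value of $V$. Let $s_r$ be the positions along the path from $w'$ to $u(w')$, measured from $V(w')$. Let $b'_r$ be the side tree minima along that path. Given constants $K_3$ and $r_0$, call $w'$ *good* if
$$|s_{h'}-\mu(h')|\le K_3 \tag{10}$$
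and, for $r_0\le r\le h/3$,
$$s_r\ge4\log(r+1),\qquad s_r+b'_r(h)\ge\mu(h)+4\log(r+1). \tag{11}$$

**Lemma 4** *For every $\delta>0$ there are $K_3$ and $r_0$, independent of $h$ and $n$, such that a fixed vertex is good with probability at least $1-\delta/2$.*

*Proof* See the Appendix. □

**Proposition 2** *For every $1\le k\le h$, we have $EN\le C(T/h+h)$.*

*Proof* Suppose first that $k$ is large. By (4), $\ell_i+\ell_{i+1}>k$. So of two consecutive steps, one is long or has $m\ge k/2$. It follows that
$$N\le2+2L+\frac{2W}{\log(k/2)}.$$
Choose $k_0$ so that $2C_1\omega/\log(k/2)\le1/2$ for all $k\ge k_0$. For these $k$, the claim follows from (9) and Proposition 1.

Now let $k<k_0$, so that $\omega$ is bounded. We may assume that $h$ exceeds any fixed constant, since otherwise $N\le T$ suffices. For a multiple $t$ of $k$, define
$$G_t=\mu(h)-M_h(\xi_t).$$

*Step 1. Many times are promising.* By Proposition 1 there is a constant $K$, independent of $\delta$ and the sets $\mathcal E_d$, such that the expected number of $i<N$ with $Z_i\le K$ is at least $EN/2-Ch$. Choose $\delta$ so that
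$$\tfrac12\log\tfrac1\delta-3\log(e^K+k_0)>K.$$
By (5), $Z_i\le K$ then forces $\chi_i=0$.

Take $K_3$ and $r_0$ from Lemma 4. Let $\mathcal E_d$ consist of the side trees for which $\mu(d)-b(d)>K_1$ or whose first side child is not good. By Lemmas 1 and 4, it has probability at most $\delta$ for a suitable $K_1$. None of these constants depends on $n$, which is chosen below.

If $Z_i\le K$, then $x_{i+1}=v_i-e_i\le K_1+K$. By (2), every descendant of $\xi_{t_i}$ at depth $t_i+h$ has $V\ge a_{i+1}-B$. Since $j_i-t_i<k_0$, this gives
$$G_{t_i}\le x_{i+1}+(k_0+1)B+2\le K_2:=K_1+K+(k_0+1)B+2 .$$
Call a multiple $t$ of $k$ *promising* if $G_t\le K_2$ and some vertex between $1$ and $k$ levels below $\xi_t$ is good. We have shown that
$$E\,\#\{\text{promising }t<T\}\ge EN/2-Ch. \tag{12}$$

*Step 2. A favorable change of costs.* Fix a multiple $t$ of $k$ and a vertex $w$ at depth $t$. Fix a descendant $w'$ lying $f\in[1,k]$ levels below $w$, and a descendant $u$ lying $h'$ levels below $w'$. In Steps 2 and 3, levels and values of $V$ are measured from $w$, and $n>k_0$.

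Let $A$ be the event that $u(w')=u$, that $w'$ is good, and that every level $h$ descendant of $w$ outside the subtree of $u$ has $V\ge\mu(h)-K_2$. This event does not depend on the costs strictly below $u$.

Choose $\alpha>0$ with $P(X\le-\alpha)>0$. Let $u'$ be a fixed descendant of $u$ lying $n-k_0$ levels below it. Let $D$ be the event that $X\le-\alpha$ at each step from $u$ to $u'$, and that
$$M_q(u')\le2\log(q+1)+C_2\quad\text{for }0\le q\le h .$$
By Lemma 1 and a union bound, we can choose $C_2$ so that
$$P(D)\ge\pi:=\tfrac12P(X\le-\alpha)^{n-k_0}.$$

The event $D$ is preserved when costs strictly below $u$ are lowered. The same is true of $\{\xi_t=w\}$. Indeed, lowering these costs affects only candidate plans that pass through $w$. At each earlier replanning time, such a plan begins with the $k$ decisions that were implemented anyway.

Harris's inequality [9] states that nonincreasing functions of independent variables are nonnegatively correlated. Applying it conditionally on all the other costs gives
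$$P(\xi_t=w,\,A,\,D)\ge\pi\,P(\xi_t=w,\,A). \tag{13}$$

*Step 3. The change commits the procedure.* Assume $\xi_t=w$, $A$ and $D$. Let $\Gamma$ be the path from $w$ to $u$, and let $\sigma\le h/4$ be a nonnegative multiple of $k$. By (10) and $D$, some descendant of $u$ at level $h+\sigma$ has
$$V\le\mu(h)+2\log(\sigma+1)-\alpha n+C_3, \tag{14}$$
where $C_3$ does not depend on $n$.

Consider a competing vertex at level $h+\sigma$ whose path leaves $\Gamma$ at a level $r\in[\sigma,\sigma+k)$. Its ancestor at level $h$ is outside the subtree of $u$, so the competitor has $V\ge\mu(h)-K_2-B\sigma$. If $\sigma\ge r_0+k_0$, we can also use (11) at $r-f$, together with $b'_{r-f}(q)\ge b'_{r-f}(h)-B(h-q)$ for $1\le q\le h$. This gives
$$V\ge\mu(h)+4\log(r-f+1)-2k_0B.$$
Use the first bound for $\sigma<r_0+k_0$ and the second otherwise. Every competitor then has
$$V\ge\mu(h)+4\log(\sigma+1)-C_4, \tag{15}$$
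where $C_4$ does not depend on $n$.

Now fix $n>k_0$ with $\alpha n>C_3+C_4+B$. By (2), (14) and (15), if $\xi_{t+\sigma}$ is on $\Gamma$, then the plan of time $t+\sigma$ follows $\Gamma$ for $k$ more steps. By induction, $\xi_{t+\sigma}$ is on $\Gamma$ for all the $\sigma$ considered.

The first inequality in (11), combined with (14), gives $G_{t+\sigma}\ge2\log(\sigma+1)-C$ for $r_0+k_0\le\sigma\le h/4$. On the other hand, $G_t\le K_4$ for a constant $K_4$. This follows from $A$ for vertices outside the subtree of $u$, and from (10) and $|X|\le B$ for vertices inside it. Hence there is an integer constant $\sigma_0$ such that
$$G_t\le K_4<G_{t+\sigma}\quad\text{for all multiples $\sigma$ of $k$ in }[\sigma_0,h/4]. \tag{16}$$

*Step 4. Counting.* Two times satisfying (16) differ by less than $\sigma_0$ or by more than $h/4$. So at most $\sigma_0(4T/h+1)$ times $t<T$ satisfy (16).

There are at most $p^{k_0+1}$ positions of $w'$ relative to $w$. For each position, the events $\{\xi_t=w\}\cap A$ are disjoint as $w$ and $u$ vary. Over all positions, they cover the event that $t$ is promising. Summing (13) gives
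$$P(t\text{ is promising})\le p^{k_0+1}\pi^{-1}P(t\text{ satisfies }(16)).$$
Sum over $t<T$ and use (12). □

Steps have length at most $h$, so $N\ge T/h$. Together with Proposition 2, this shows that in the long run the number of reference plans per period is of order $1/h$, whatever the replanning interval.

## 5 The Regret of the Rolling Horizon Procedure

We first locate the optimal value.

**Lemma 5** *If $1-h^{-2}\le\beta<1$, then $|E\min_sJ(s)-c_*|\le C/h$.*

*Proof* Summation by parts gives, for any strategy with positions $S_T$,
$$\theta(J-c_*)=(1-\beta)^2\sum_{T\ge1}\beta^{T-1}S_T. \tag{17}$$
The weights in (17) sum to $1-\beta$, and $(1-\beta)^2\sum_T\beta^{T-1}T=1$. Since $S_T\ge M_T$ and $EM_T\ge-C$, the lower bound follows.

For the upper bound, concatenate paths that minimize the undiscounted cost over successive blocks of length $n=\lceil h^{4/3}\rceil$. Let $Y$ be the maximum of $|V|$ along the first block. By (3) and the maximal form of Hoeffding's inequality,
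$$P\big(Y>z,\ M_n\le2\mu(n)\big)\le2(n+1)^3e^{-z^2/(2B^2n)}.$$
Also $Y\le Bn$, and $P(M_n>2\mu(n))\le C/n$ by Lemma 1. Thus $EY\le C\sqrt{n\log n}$, and this strategy has
$$ES_T\le CT\frac{\log n}{n}+C\sqrt{n\log n}.$$
By (17), $EJ-c_*\le Ch^{-4/3}\log h\le C/h$. □

*Proof of Theorems 1 and 2* It suffices to estimate $ES_T$ along $\xi$. By (17) and Lemma 5, a term $aT$ in $ES_T$ contributes $a/\theta$ to the regret. An error $O(T/h+h)$ contributes $O(1/h)$, because $(1-\beta)h\le1/h$. For $\beta=1$, divide by $T$ instead.

If $k=h$, the blocks are independent and identically distributed. By (2) and Lemma 1, each has expected increment $\frac32\log h+O(1)$. This proves Theorem 1 for $k=h$. The case $k=1$ is contained in Theorem 2(a).

Take the sets $\mathcal E_d$ to be empty. Propositions 1 and 2 give
$$EN\le C(T/h+h),\qquad EW\le C\omega(T/h+h). \tag{18}$$
Let $L'$ be the number of short steps with $i<N$. Every step satisfies $-Z_i\le e_i\le\Lambda_i+Z_i$. The other terms of (8) are as follows.

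- For a long step, $\mu(\kappa_i)=\frac32\log h+O(1)$ and $\Lambda_i\le\mu(d_i)=\frac32\log m_i$.
- For a short step, $0\le\mu(\kappa_i)-\mu(d_i)\le2$ and $\Lambda_i\le\frac32\log(2m_ik)$.

Since $|S_T-S_{j_N}|\le Bh$, we obtain
$$-C(W+h)\le S_T-\tfrac32L\log h\le C(W+h)+\tfrac32L'\log k. \tag{19}$$
It remains to estimate $L$. The function $m/(1+\log m)$ is increasing for $m\ge1$, and $m_i\le h$. Hence
$$\sum_{i<N}m_i\le\frac{hW}{\log h}. \tag{20}$$

*Part (a).* Long steps have length at most $h$, and short steps have length $m_i$. Thus $T\le hL+\sum_{i<N}m_i+h$, and (20) gives
$$L\log h\ge\frac{T\log h}{h}-W-\log h .$$
With (18) and (19), this proves the lower bound.

By (5), a long step has length at least $h-k-m_i$. Thus $(h-k)L\le T+\sum_{i<N}m_i$. Using (9) and (20),
$$L\log h\le\frac{T\log h}{h}+W+\frac{4k\log h}{h}\cdot\frac Th .$$
Both $k(\log h)/h$ and $\omega$ are at most $C\log(k+1)$, and $L'\le N$. The upper bound follows from (18) and (19).

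*Part (b).* Put $H=k\lfloor h/k\rfloor>h/2$ and $\rho=h-H$. By hypothesis, $\sqrt h\le\rho\le k-\sqrt h$. Call step $i$ *regular* if $m_i<\sqrt h$. The number $I$ of irregular steps with $i<N$ is at most $2W/\log h$.

A regular long step has $d_i<\rho$. Therefore $\Delta_i=H$ and $j_i-t_i\le\rho$. A regular short step has $j_i-t_i<\ell_i<\sqrt h\le\rho$, by (4). After any regular step, then,
$$\ell_{i+1}\ge t_i+k-j_i\ge\sqrt h .$$
Also $\ell_1\ge k\ge\sqrt h$. So every regular short step immediately follows an irregular step.

It follows that all but at most $2I$ of the steps with $i<N$ are regular and long. In particular $L'\log k\le4W$. Moreover, $\sum_{i<N}\Delta_i=t_{N-1}$ lies in $[T-h,T)$, and each $\Delta_i$ is at most $h$. Hence $L=T/H+O(I+1)$. Substituting in (19) gives
$$S_T=\frac{3T\log h}{2H}+O(W+h),$$
and (18) finishes the proof. □

## 6 Discussion

The mechanism can be described informally. Relative to the trend $c_*$, the cheapest plan pays extra in its early periods and recovers the payment near its end. Once the procedure has paid a little of this amount, plans that branch off immediately are uncompetitive. It therefore stays on the old plan almost to the end, and incurs the terminal penalty $\frac{3}{2\theta}\log h$ once per plan. A new reference plan is issued only at a multiple of $k$, which accounts for the effective horizon $k\lfloor h/k\rfloor$.

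Some restriction on the discount factor is necessary. For fixed $\beta<1$, as in the numerical experiment of [13], the regret with $k=1$ is at most $C\beta^h/(1-\beta)$. We do not claim that the boundary $1-\beta=h^{-2}$ is sharp.

When $h$ is close to a multiple of a large $k$, we have only the bounds of Theorem 2(a). We have not determined the term of order $1/h$, so replanning in every period may still gain at that order. The theorems concern Algorithm 1 and make no claim about other ways of using an $h$ period forecast.

## 7 Conclusion

We have found the regret of the rolling horizon procedure, up to $O(1/h)$, on decision trees with i.i.d. bounded atomless costs and discount factor at least $1-h^{-2}$. In this setting, replanning in every period and never revising a plan have the same leading term. No replanning interval improves that term, and a poorly chosen interval nearly doubles it.

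## Appendix

*Proof of Lemma 2.*

We first prove a ballot estimate of a standard kind. For a random walk with bounded, centered, nondegenerate steps, and for $x\ge0$,
$$Q\big(S_r\ge-x-\mu(r)\text{ for all }r\le n\big)\le\frac{C(1+x)}{\sqrt{n+1}}. \tag{21}$$
Let $\tau$ be the first time at which the inequality inside (21) fails. Put $P_r=Q(\tau>r)$ and $U=\max_{r\le n}\sqrt{r+1}\,P_r$.

For $1\le r\le n$, both $S_r^+$ and the indicator of $\{\tau>r\}$ are nondecreasing in the steps. Harris's inequality and optional stopping give
$$c_0\sqrt{r+1}\,P_r\le E_Q[S_r^+;\tau>r]\le E_QS^+_{\tau\wedge r}=E_QS^-_{\tau\wedge r}\le x+B+E_Q\mu(\tau\wedge r).$$
Since $P_q\le P_q^{1/2}$,
$$E_Q\mu(\tau\wedge r)\le\frac32\sum_{q<r}\frac{P_q}{q+1}\le C\sqrt U .$$
Thus $U\le C(1+x)+C\sqrt U$, which proves (21).

Now consider a passage. We may assume $\ell\ge3$. Put
$$Y_r=x+S_r+\mu(\kappa-r)-\mu(\kappa).$$
The definition of a passage implies $|Y_\ell-v|\le2$ and
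$$b_r(\kappa-r)\ge\mu(\kappa-r)-Y_r-B-1\quad\text{for }0<r<\ell .$$
Let $n\ge0$ be the least integer such that $Y_r\ge-n$ for all $0<r<\ell$. If $n\ge1$, the walk determines an index with $Y_r<1-n$. By Lemma 1, the side tree condition at that index has conditional probability at most $Ce^{-n}$.

It remains to bound the probability that $|Y_\ell-v|\le2$ and $Y_r\ge-n$ for $0<r<\ell$. We split the walk into three parts, as in [3, Lemma A.1]. For $1\le r\le\lfloor\ell/3\rfloor$, these conditions imply
$$S_r\ge-|x|-n,\qquad S_{\ell-r}-S_\ell\ge-|v|-n-2-\mu(r).$$
Apply (21) to the first part and to the reversed last part. Given both, the sum of the middle steps must lie in an interval of length $4$. By the Berry–Esseen theorem, this has probability at most $C\ell^{-1/2}$.

The passage therefore has probability at most
$$C\ell^{-3/2}\sum_{n\ge0}e^{-n}(1+|x|+n)(1+|v|+n)\le C(1+|x|)(1+|v|)\ell^{-3/2}.\qquad□$$

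*Proof of Lemma 4.*

By Lemma 1, choose $K_3$ so that (10) fails with probability at most $\delta/4$. In the rest of this proof, constants may depend on $K_3$.

Fix $1\le r\le h/3$, so that $r\le h'/2$. We use (3) to bound the probability that (10) holds and (11) fails at $r$. Put $a=\mu(h')-K_3$ and $Y_i=S_i+\mu(h'-i)-a$. A minimizing path that satisfies (10) has
$$Y_0=K_3,\qquad0\le Y_{h'}\le2K_3,\qquad S_i+b_i(h'-i)\ge a\quad\text{for }i<h'.$$
Its weight $e^{S_{h'}}$ in (3) is at most $Ch^{3/2}$.

If $Y_r\in[z,z+1)$, the parts of the path before and after $r$ are passages. Under $Q$ they are independent of each other and of the side tree at $r$. By Lemma 2, their joint probability times the weight is at most $C(1+|z|)^2r^{-3/2}$.

Put $z_r=K_3+4\log(r+1)$, and note that $S_r\ge z-K_3$. The side tree at $r$ supplies a further factor in two ranges of $z$.

- If $z<0$, it must satisfy $b_r(h'-r)\ge\mu(h'-r)+|z|-1$. By Lemma 1, this has probability at most $Ce^{-|z|}$.
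- If $z>z_r$, failure of (11) requires $b_r(h)<\mu(h)-(z-z_r)$. By Lemma 1, this has probability at most $Ce^{-(z-z_r)/2}$.

Summing over all integers $z$ bounds the probability of failure at $r$ by $Cr^{-3/2}\log^3(r+1)$. Choose $r_0$ so that the sum of these bounds over $r\ge r_0$ is at most $\delta/4$. □
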